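# TESTING VERSUS PROBING FOR CORRELATED VALUES AND XOS UTILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decision problems in which the utility of each action depends on the hidden values of $n$ items. The values can be accessed only through binary tests, and they may be arbitrarily correlated. For monotone XOS utilities and any known finite joint distribution, we show that an expected number of at most $4n/\varepsilon^2$ median tests recovers a $(1/2-\varepsilon)$-fraction of the expected full-information optimum. If thresholds can be chosen freely, no distribution is needed. Given that the optimum lies in $[1,R]$, a randomized algorithm obtains the same fraction for every value vector with at most $O(n/\varepsilon^5+\log\log R)$ tests. Neither bound depends on the number of actions or the number of possible values. The factor $1/2$ and the dependence on $n$ and $R$ are optimal. When the task is to select a feasible set of maximum total value, the factor improves to $1-\varepsilon$ with at most $n(\log_2(1/\varepsilon)+8)$ median tests in expectation. For monotone subadditive utilities, the best factor with linearly many tests is $\Theta(1/\log n)$.

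**Key words.** Stochastic Probing, Testing, Correlation, XOS Utilities

**MSC codes.** 68W25, 68W20, 68Q17, 62L05

## 1. Introduction.

In stochastic probing, a decision maker inspects items with random values before committing to a decision. An inspection is usually assumed to return the exact value. Often it returns a single bit: a candidate solves an exercise or fails it, and a buyer accepts a price or rejects it.

Hoefer, Schewior, and Schmand [11] asked how much is lost when such *tests* replace exact *probes*. In their model, a test compares the value of an item with the median, or another fixed quantile, of its current conditional distribution. They proved that $k$ tests obtain a constant fraction of the value of $k$ probes, provided that the values are independent and a single item is selected. They left open what happens for correlated values and for the selection of sets.

Both restrictions matter. Bidders in one market have correlated values. An employer hires a team and then assigns tasks that match the abilities of its members. In this paper we remove both restrictions at once. We ask whether a constant number of tests per item, on average, can compete with seeing all values. The following example shows that some loss is unavoidable.

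EXAMPLE 1.1. Two workers have abilities $v_1=z$ and $v_2=M+1-z$, where $z$ is uniform in $[M]$. Action $a\in[M]$ gives them tasks of difficulty $a$ and $M+1-a$. A task is completed if the ability is at least the difficulty, and the utility is the number of completed tasks. The action $a=z$ has utility 2, and every other action has utility 1. One probe finds the best action, whereas tests must essentially spell out all $\log_2 M$ bits of $z$. ■

Our main result is that, for a wide class of utilities, this example is the worst case.

**1.1. Testing.** Each item $i\in[n]$ has a hidden value $v_i$ from a known finite set $V_i\subset\mathbb R_+$. Let $V=\prod_iV_i$ and $N=\sum_i|V_i|$. There is a finite set $A$ of actions with known utilities $u_a:V\to\mathbb R_+$. An algorithm performs tests adaptively and then picks an action. We write ALG for its utility and $\mathrm{OPT}(v)=\max_a u_a(v)$.

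The utilities are (monotone) *XOS* if for all $a\in A$ and $x\in V$ there are weights $w_1,\dots,w_n\ge0$ with $\sum_iw_i=u_a(x)$ and

$$u_a(y)\ \ge\sum_{i:\,y_i\ge x_i}w_i\qquad\text{for all }y\in V.\tag{1.1}$$

Monotone norms are XOS, with weights given by a subgradient. So are monotone submodular functions on the lattice $V$, with weights given by successive marginal values. We single out two special cases.

- *Separable* utilities have the form $u_a(x)=\sum_iu_{a,i}(x_i)$, where the $u_{a,i}$ are arbitrary non-negative, non-decreasing functions.
- *Linear* utilities have $A=\mathcal F$ for an arbitrary non-empty family $\mathcal F\subseteq2^{[n]}$, and $u_S(x)=\sum_{i\in S}x_i$.

More generally, utilities are *subadditive* if they are monotone and $u_a(x\vee y)\le u_a(x)+u_a(y)$, where $\vee$ is the coordinatewise maximum.

We consider two kinds of tests. For *median tests*, $v$ is drawn from a known joint distribution on $V$. As in [11], ties are broken by independent uniform numbers $\xi_i\in[0,1]$, and the pairs $\hat v_i=(v_i,\xi_i)$ are ordered lexicographically. A test on item $i$ is positive if $\hat v_i$ is at least the median of its distribution conditioned on all test results so far. For independent values, these are the tests of [11]. In a *threshold test*, the algorithm chooses $i$ and $\theta$ and learns whether $v_i\ge\theta$.

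Fix a history of tests, and let $\hat v'$ be an independent copy of $\hat v$ given this history. The *rank* of item $i$ is

$$\rho_i=\mathbf{Pr}[\hat v_i'\ge\hat v_i\mid\hat v,\text{ history}].$$

Given the history, $\rho_i$ is uniform on $[0,1]$, and $v_i$ is almost surely a non-increasing function of $\rho_i$. Consecutive median tests on item $i$ reveal the binary digits of $\rho_i$, where a negative result is the digit 1.

**1.2. Testing versus Probing.** Our benchmark is $\mathrm{OPT}(v)$, the utility obtained after probing all $n$ items. Learning all values by binary search takes about $\sum_i\log_2|V_i|$ tests, which is not bounded in terms of $n$. There are two obstacles to doing better.

1. Values cannot be rounded. The utilities in Example 1.1 jump at every possible value.
2. The analysis of [11] relies on independence, which lets it treat the upper quantiles of each item separately. Under correlation, the best action may depend on arbitrarily fine relations between values.

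For subadditive utilities, these obstacles rule out a constant factor even with $2^{n^{1/3}}$ tests (Theorem 5.4).

One could also hope to compete with $k\ll n$ *adaptive* probes using $O(k)$ tests. For XOS utilities and an expected number of tests, this is possible for independent values (Theorem 4.4) and impossible for correlated ones (Theorem 5.2).

**1.3. Contribution and Outline.** Our main results are the first two rows of the table. Only the last row assumes independence.

| Utilities | Values | Tests | Factor |
|---|---|---|---|
| XOS | known distribution | $4n/\varepsilon^2$ median tests in expectation | $1/2-\varepsilon$ |
| XOS | any $v$ with $1\le\mathrm{OPT}(v)\le R$ | always $O(n/\varepsilon^5+\log\log R)$ threshold tests | $1/2-\varepsilon$ |
| XOS | known distribution with $\mathrm{OPT}\le R\cdot\mathbf E[\mathrm{OPT}]$ | always $O(n/\varepsilon^5+\log R)$ median tests | $1/2-\varepsilon$ |
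| linear | known distribution | $n(\log_2\frac1\varepsilon+8)$ median tests in expectation | $1-\varepsilon$ |
| XOS | known independent distributions | $\log_2\frac1\varepsilon+6$ median tests per probe in expectation | $1-\varepsilon$ of any probing strategy |

For fixed $\varepsilon$, the numbers of tests in the first three rows are optimal up to constant factors. No number of tests that depends only on $n$ and $R$ gives a factor above $1/2$.

The idea is to learn neither the values nor the optimal action. Suppose we draw a fresh vector from the conditional distribution and play its optimal action. By symmetry, each true value reaches the sampled one with probability at least $1/2$. This would give half of the optimum, except that the weights in (1.1) may sit on items whose sampled values are unusually high. In that case, however, tests are informative about *which items carry the weight*. This is only an $n$-dimensional quantity, and a potential argument shows that tests can remain informative about it for only $O(n/\varepsilon^2)$ rounds in expectation.

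*Outline.* Section 2 treats known distributions and Section 3 arbitrary values. Section 4 gives the two settings with factor $1-\varepsilon$. Section 5 contains the lower bounds, and Section 6 concludes.

**1.4. Related Work.** Closest to this paper are [11] and the work of Hoefer and Schewior [10] on threshold tests for selecting one of $n$ i.i.d. items. Probing with XOS objectives has been studied for independent items and exact probes [7]. In online stopping, arbitrary correlation rules out constant factors [9], and positive results assume structure such as linear correlations [12]. Auctions with few bits per bidder were studied by Blumrosen, Nisan, and Segal [3] for a single good and independent values. Threshold queries have also been used for one-sided matching [16] and for finding the largest of $n$ numbers [5]. We are not aware of an earlier bound for general XOS or separable utilities with correlated values that is independent of the numbers of actions and values.

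Several tools come from elsewhere. The square-root potential originates in adversarial bandits [1]. Trading regret against information in posterior sampling is due to Russo and Van Roy [17], and Lemma 2.3 follows the version of Lattimore and Szepesvári [14]. What we add is the connection to testing: Lemma 2.2 and inequality (3.1) reduce a problem with unboundedly many actions and thresholds to one that behaves like an $n$-armed bandit. The symmetry behind (3.1) is the one behind maximal lotteries [4]. Lemma 4.1 is the usual analysis of the interval algorithm [8], and Lemma 4.2 is an approximate form of Lozanovskiĭ's factorization [15]. Theorem 5.4 uses scrambling families of orders [18].

## 2. Known Distributions.

The main result of this section is the following.

THEOREM 2.1. *For XOS utilities, any known joint distribution on $V$, and any $\varepsilon>0$, algorithm $\mathrm{ALG}_{\mathrm{cor}}$ performs at most $4n/\varepsilon^2$ median tests in expectation and obtains*

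$$\mathbf E[\mathrm{ALG}_{\mathrm{cor}}]\ge\left(\tfrac12-\varepsilon\right)\mathbf E[\mathrm{OPT}].$$

For each $x\in V$, fix an optimal action $a(x)$ and weights $w_i(x)$ as in (1.1). Let $W(x)=\sum_iw_i(x)=\mathrm{OPT}(x)$. The case $\mathbf E[W(v)]=0$ is trivial, so we scale to $\mathbf E[W(v)]=1$.

The algorithm works in rounds. Let $\mathbf E_t$ denote expectation given the history after $t$ rounds, and let the ranks $\rho_i$ refer to this history. Define

$$m_i=\mathbf E_t[w_i(v)],\qquad m=\sum_im_i,\qquad\Delta=\frac m2-\sum_i\mathbf E_t[w_i(v)\rho_i].$$

**Algorithm $\mathrm{ALG}_{\mathrm{cor}}$.** If $\Delta\le\varepsilon m^{3/4}$, stop, draw $v'$ from the current conditional distribution of $v$, and return $a(v')$. Otherwise, play one more round. Draw an item $J$ with $\mathbf{Pr}[J=i]=m_i/m$ and, independently, an integer $G\ge1$ with $\mathbf{Pr}[G=g]=2^{-g}$. Then test item $J$ exactly $G$ times.

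The first lemma shows that $\Delta$ bounds how far the sampled action falls short of one half.

LEMMA 2.2. *If $v'$ is drawn from the conditional distribution after $t$ rounds, then $\mathbf E_t[u_{a(v')}(v)]\ge m/2-\Delta$.*

*Proof.* Given the history, $\hat v$ and $\hat v'$ are exchangeable. By (1.1),

$$\mathbf E_t[u_{a(v')}(v)]\ge\sum_i\mathbf E_t\big[w_i(v')\mathbf 1[\hat v_i\ge\hat v_i']\big]=\sum_i\mathbf E_t\big[w_i(v)\mathbf 1[\hat v_i'\ge\hat v_i]\big]=\sum_i\mathbf E_t[w_i(v)\rho_i].\qquad∎$$

The second lemma shows that a large $\Delta$ forces progress. Let $\Phi_t=\sum_i\sqrt{m_i}$, evaluated after $t$ rounds.

LEMMA 2.3. *If the algorithm does not stop after $t$ rounds, then $\mathbf E_t[\Phi_t-\Phi_{t+1}]\ge\varepsilon^2/(2\sqrt n)$.*

*Proof.* Write $\mathbf E_t[w_i(v)\rho_i]=m_i(1/2-d_i)$ with $|d_i|\le1/2$. Then $\Delta=\sum_im_id_i$.

Condition on $J=i$, which does not change the distribution of $\hat v$. Let $Y$ indicate that the last test of the round is negative. Then $Y$ is the $G$-th binary digit of $\rho_i$, so its expectation given $\hat v$ equals $\rho_i$. Hence $Y$ is a fair coin, and

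$$\mathbf E_t[w_i(v)\mid J=i,Y=1]=m_i(1-2d_i),\qquad\mathbf E_t[w_i(v)\mid J=i,Y=0]=m_i(1+2d_i).$$

The new history determines $Y$. By Jensen's inequality, the expected new value of $\sqrt{m_i}$ is therefore at most

$$\sqrt{m_i}\cdot\frac{\sqrt{1-2d_i}+\sqrt{1+2d_i}}2\le\sqrt{m_i}\left(1-\frac{d_i^2}2\right).$$

Again by Jensen's inequality, no other term $\sqrt{m_\ell}$ increases in expectation. Averaging over $J$ gives

$$\mathbf E_t[\Phi_t-\Phi_{t+1}]\ge\frac1{2m}\sum_im_i^{3/2}d_i^2\ge\frac{\Delta^2}{2m\Phi_t}\ge\frac{\Delta^2}{2\sqrt n\,m^{3/2}}.$$

The second step is the Cauchy–Schwarz inequality for $\Delta=\sum_i(m_i^{3/4}d_i)\,m_i^{1/4}$. The third uses $\Phi_t\le\sqrt{nm}$. Since $\Delta>\varepsilon m^{3/4}$, the claim follows. ∎

*Proof of Theorem 2.1.* Let $\tau$ be the number of rounds. We have $\Phi_0\le\sqrt n$ and $\Phi_t\ge0$. Summing Lemma 2.3 over all rounds yields $\sum_{t\ge0}\mathbf{Pr}[\tau>t]\cdot\varepsilon^2/(2\sqrt n)\le\sqrt n$, that is, $\mathbf E[\tau]\le2n/\varepsilon^2$. Given any history, the next round uses two tests in expectation. This proves the bound on the number of tests.

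Let $m^*$ be the value of $m$ when the algorithm stops. Since $m$ is a bounded martingale, $\mathbf E[m^*]=1$. Lemma 2.2, the stopping rule, and concavity give

$$\mathbf E[\mathrm{ALG}_{\mathrm{cor}}]\ge\mathbf E\big[m^*/2-\varepsilon(m^*)^{3/4}\big]\ge1/2-\varepsilon.\qquad∎$$

OBSERVATION 2.4. *The proof does not use optimality of $a(x)$. For any actions $a(x)$ and non-negative weights $w_i(x)$ that satisfy inequality (1.1), the algorithm obtains at least $(1/2-\varepsilon)\,\mathbf E[\sum_iw_i(v)]$.*

**Testing for a $c$-quantile.** Suppose tests refer to the $c$-quantile for some $c\in(0,1)$. In each round, draw $U$ uniformly from $[0,1]$ and test $J$ until $Y=\mathbf 1[\rho_J>U]$ is determined. Given $\hat v$, the expectation of $Y$ is again $\rho_J$, so Lemma 2.3 is unchanged. Each test separates $U$ from $\rho_J$ with probability $2c(1-c)$. Thus Theorem 2.1 holds with $n/(c(1-c)\varepsilon^2)$ tests.

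## 3. Arbitrary Values.

$\mathrm{ALG}_{\mathrm{cor}}$ needs the joint distribution, which may be unknown or too large to write down. It also bounds the number of tests only in expectation. With threshold tests we can remove both drawbacks, given a very rough range for the optimum.

To discuss running time for separable utilities, we assume an *optimization oracle*. Given numbers $\mu_{ix}\ge0$, it returns an action that maximizes $\sum_i\sum_{x\in V_i}\mu_{ix}u_{a,i}(x)$, together with the values $u_{a,i}(x)$ of that action. Such an oracle is trivial when the actions are listed explicitly.

THEOREM 3.1. *Let the utilities be XOS, $\varepsilon\in(0,1/2)$, and $R\ge4$. The randomized algorithm $\mathrm{ALG}_{\mathrm{arb}}$ always performs $O(n/\varepsilon^5+\log\log R)$ threshold tests. For every $v\in V$ with $1\le\mathrm{OPT}(v)\le R$, it obtains*

$$\mathbf E[\mathrm{ALG}_{\mathrm{arb}}]\ge\left(\tfrac12-\varepsilon\right)\mathrm{OPT}(v).$$

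*For rational separable utilities with an optimization oracle, its expected running time is polynomial in $N$, $1/\varepsilon$, and the bit lengths of $R$ and of the numbers $u_{a,i}(x)$.*

The running time is treated in Appendix B. For the other claims, we may assume that utilities are separable. Indeed, replace each action $a$ by actions $(a,x)$ for $x\in V$, whose utility at $y$ is the right-hand side of (1.1). This preserves OPT, and $a$ is always at least as good as $(a,x)$.

**Finding the scale.** Let $f_i(x)=\max_au_{a,i}(x)$ and $M=\max_if_i(v_i)$. Then $M\le\mathrm{OPT}(v)\le nM$, so $1\le nM\le nR$. Define the level of item $i$ as $\lfloor\log_2(nf_i(v_i))\rfloor$, clipped to the range from 0 to $\lfloor\log_2(nR)\rfloor$. Comparing a level with a number takes one threshold test. Hence the largest level $\ell$ can be found with $O(n+\log\log R)$ tests [5]; see Appendix A. With $s_0=2^\ell/n$ we have

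$$s_0\le\mathrm{OPT}(v)\le2ns_0.$$

**Distributions over tests.** We index vectors $\lambda\in\mathbb R^N_+$ by pairs $(i,\theta)$ with $\theta\in V_i$. Let $K$ be the set of all such $\lambda$ for which some lottery $\pi$ over actions satisfies

$$\sum_{\theta\le x}\lambda_{i\theta}\le\mathbf E_{a\sim\pi}[u_{a,i}(x)]\qquad\text{for all }i\text{ and all }x\in V_i.$$

For a scale $s>0$, let $\Lambda_s=\{\lambda:\|\lambda\|_1=1,\ s\lambda\in K\}$. These sets are polytopes, and they shrink as $s$ grows.

A point $\lambda\in\Lambda_s$ is a distribution over threshold tests. A test drawn from it is positive with probability

$$F(\lambda)=\sum_i\sum_{\theta\le v_i}\lambda_{i\theta},$$

and a lottery for $s\lambda$ has expected utility at least $sF(\lambda)$.

Let $a$ be optimal for $v$. Define $\lambda^*$ by $\lambda^*_{i,v_i}=u_{a,i}(v_i)/\mathrm{OPT}(v)$, with all other entries zero. Then $\lambda^*\in\Lambda_s$ for every $s\le\mathrm{OPT}(v)$.

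For a probability vector $\lambda$, let $p_i=\sum_\theta\lambda_{i\theta}$. Let $C_i(x)=\sum_{\theta\le x}\lambda_{i\theta}/p_i$ be the distribution function of the threshold for item $i$, with $C_i\equiv1$ if $p_i=0$. Consider the loss vector

$$L_{i\theta}=C_i(\theta)+\big(1-C_i(v_i)\big).$$

Clearly $\langle L,\lambda^*\rangle=1$. If $\theta$ and $\theta'$ are independent draws from $C_i$, then $\mathbf E[C_i(\theta)]=\mathbf{Pr}[\theta'\le\theta]\ge1/2$. Hence $\langle L,\lambda\rangle\ge1/2+1-F(\lambda)$, and

$$\langle L,\lambda-\lambda^*\rangle\ge\tfrac12-F(\lambda).\tag{3.1}$$

A no-regret algorithm for these losses therefore drives the average of $F$ up to nearly $1/2$. The first summand of $L$ has $N$ coordinates, but it is known without any test. The second summand is unknown, but it depends only on the item. We exploit this by taking many small steps and testing in only a few of them.

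**Algorithm $\mathrm{ALG}_{\mathrm{arb}}$.** Set $\delta=1/\lceil8/\varepsilon\rceil\le1/16$ and

$$\gamma=\frac nN,\qquad\alpha=\frac12-3\delta,\qquad h=\left\lceil\frac{\ln(1/\delta)}\delta\right\rceil,\qquad s_j=s_0(1+\delta)^j,$$

$$k_0=\frac{13n}{\delta^2}+\left(\frac{2\ln(2n)}\delta+1\right)\frac{h+1}\delta.$$

Let $\tilde p_i=p_i+1/n$, so that $\sum_i\tilde p_i=2$. We use mirror descent with the regularizer

$$\psi(\lambda)=\frac N\delta\left(\frac12\|\lambda\|_2^2-\frac{12}{\sqrt n}\sum_i\sqrt{\tilde p_i}\right).$$

Its Bregman divergence is

$$B(\lambda',\lambda)=\frac N\delta\left(\frac12\|\lambda'-\lambda\|_2^2+\frac6{\sqrt n}\sum_i\frac{\big(\sqrt{\tilde p_i'}-\sqrt{\tilde p_i}\big)^2}{\sqrt{\tilde p_i}}\right).$$

We have $\tilde p_i\ge1/n$ and $\sum_i(\sqrt{\tilde p_i'}-\sqrt{\tilde p_i})^2\le\sum_i|p_i'-p_i|\le2$. Thus all probability vectors satisfy

$$0\le B(\lambda',\lambda)\le13N/\delta.\tag{3.2}$$

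Let $\mathrm{Step}(\lambda,g,s)$ return a point $\lambda^+\in\Lambda_s$ with

$$\langle g+\nabla\psi(\lambda^+)-\nabla\psi(\lambda),\ \lambda^+-\lambda'\rangle\le\delta\qquad\text{for all }\lambda'\in\Lambda_s.\tag{3.3}$$

For example, the minimizer of $\langle g,\cdot\rangle+B(\cdot,\lambda)$ over $\Lambda_s$ qualifies. The steps are grouped into epochs, and epoch $j$ works at scale $s_j$.

---

**Algorithm 3.1** $\mathrm{ALG}_{\mathrm{arb}}$ for Arbitrary Values

1. Find $s_0$. If $\Lambda_{s_0}=\emptyset$, return any action. Otherwise pick $\lambda\in\Lambda_{s_0}$ and set $j\leftarrow0$, $Z\leftarrow0$.
2. Repeat the following step until $\lceil k_0/\delta\rceil$ steps have been active.
   - Set $b\leftarrow0\in\mathbb R^n$. With probability $\gamma$ the step is *active*, and two tests are performed:
     - Draw $i$ with probability $\tilde p_i/2$ and $\theta$ from $C_i$. If $v_i<\theta$, set $b_i\leftarrow2/(\gamma\tilde p_i)$.
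     - Draw $(i',\theta')$ from $\lambda$. Let $Y=\mathbf 1[v_{i'}\ge\theta']$ and set $Z\leftarrow Z+Y-\alpha$.
   - If $Z\ge h$, epoch $j$ *ends*. Let $\bar\lambda_j$ be the average of $\lambda$ over its active steps. Set $j\leftarrow j+1$ and $Z\leftarrow0$. If now $\Lambda_{s_j}=\emptyset$, go to line 3.
   - Set $\lambda\leftarrow\mathrm{Step}(\lambda,g,s_j)$, where $g_{i\theta}=C_i(\theta)+b_i$.
3. For the last epoch $j$ that ended, draw an action from a lottery for $s_j\bar\lambda_j$ and return it. If no epoch ended, return any action.

---

The loop performs $O(k_0/\delta)=O(n/\varepsilon^5)$ tests, as required. For the analysis, fix $v$ with $1\le\mathrm{OPT}(v)\le R$. We first bound the progress in one step.

LEMMA 3.2. *Fix the history before a step. Let $\lambda^+=\mathrm{Step}(\lambda,g,s)$, where $s\le\mathrm{OPT}(v)$ may depend on the outcome of the step. Then*

$$\mathbf E\big[B(\lambda^*,\lambda)-B(\lambda^*,\lambda^+)\big]\ge\tfrac12-F(\lambda)-2\delta.$$

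*Proof.* Apply (3.3) with $\lambda'=\lambda^*$. The three-point identity for Bregman divergences gives

$$\langle g,\lambda-\lambda^*\rangle\le B(\lambda^*,\lambda)-B(\lambda^*,\lambda^+)+\delta+\big[\langle g,\lambda-\lambda^+\rangle-B(\lambda^+,\lambda)\big].$$

We have $\mathbf E[b_i]=1-C_i(v_i)$, so $\mathbf E[g]=L$. By (3.1), it suffices to show that the bracket has expectation at most $\delta$.

We split the bracket into two parts. The vector $C=(C_i(\theta))_{i,\theta}$ has $\|C\|_2^2\le N$. Hence

$$\langle C,\lambda-\lambda^+\rangle-\frac N{2\delta}\|\lambda-\lambda^+\|_2^2\le\frac\delta2.$$

The rest is a sum over the items. Write $x=\sqrt{\tilde p_i}$, $y=\sqrt{\tilde p_i^+}$, and $\kappa=6N/(\delta\sqrt n)$. Since $b_i\ge0$, the term of item $i$ is

$$b_i(x^2-y^2)-\kappa\frac{(x-y)^2}x\le2b_ix(x-y)-\kappa\frac{(x-y)^2}x\le\frac{b_i^2x^3}\kappa.$$

Moreover, $\mathbf E[b_i^2]\le2/(\gamma\tilde p_i)$. The expected sum of these terms is therefore at most

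$$\frac2{\gamma\kappa}\sum_i\sqrt{\tilde p_i}\le\frac\delta{3\sqrt n}\cdot\sqrt{2n}\le\frac\delta2.\qquad∎$$

Let $j^*$ be the largest $j$ with $s_j\le\mathrm{OPT}(v)$. Then $j^*\le2\ln(2n)/\delta$. The next two lemmas show that the algorithm gets through this epoch and that its output can be trusted.

LEMMA 3.3. *Epoch $j^*$ ends with probability at least $1-\delta$.*

*Proof.* Run the algorithm without the limit on active steps, and let $\sigma$ be the step in which epoch $j^*$ ends. The sets $\Lambda_{s_j}$ with $j\le j^*$ contain $\lambda^*$, so the loop is not left earlier. For the analysis only, perform the update at the end of step $\sigma$ with scale $s_{j^*}$.

Let $F_t$ be the value of $F(\lambda)$ at the start of step $t$, and let $\sigma_T=\min\{\sigma,T\}$. Summing Lemma 3.2 and using (3.2) gives

$$\mathbf E\sum_{t\le\sigma_T}\left(\tfrac12-F_t-2\delta\right)\le\frac{13N}\delta.$$

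The expected increment of $Z$ in step $t$ is $\gamma(F_t-\alpha)$. Within one epoch, the increments never sum to more than $h+1$. Hence

$$\gamma\,\mathbf E\sum_{t\le\sigma_T}(F_t-\alpha)\le(j^*+1)(h+1).$$

Multiply the first inequality by $\gamma$ and add the second. The terms $F_t$ cancel, and $1/2-2\delta-\alpha=\delta$, so $\gamma\,\mathbf E[\sigma_T]\le k_0$. Letting $T\to\infty$, the expected number of active steps up to $\sigma$ is at most $k_0$. Markov's inequality completes the proof. ∎

Call epoch $j$ *bad* if it ends and $F(\bar\lambda_j)<\alpha-\delta$.

LEMMA 3.4. *Each epoch is bad with probability at most $\delta^8$.*

*Proof.* Let $X$ be the running sum of $Y-F(\lambda)-\delta$ over the active steps of the epoch. By Hoeffding's lemma, $\exp(8\delta X)$ is a non-negative supermartingale that starts at 1. If the epoch is bad, then $X>Z\ge h$ when it ends, because $F$ is linear. By the maximal inequality for supermartingales, this has probability at most $\mathrm e^{-8\delta h}\le\delta^8$. ∎

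*Proof of Theorem 3.1.* By convexity, $\bar\lambda_j\in\Lambda_{s_j}$. If epoch $j$ ends and is not bad, its lottery therefore has utility at least $s_j(1/2-4\delta)\ge s_j/4$. Let $j'$ be the smallest index with $s_{j'}>4\,\mathrm{OPT}(v)$. No lottery has utility above $\mathrm{OPT}(v)$, so epoch $j'$ can end only if it is bad.

There are at most $3+\ln4/\ln(1+\delta)\le2/\delta$ epochs from $j^*$ to $j'$. By Lemmas 3.3 and 3.4, with probability at least $1-2\delta$ none of them is bad and epoch $j^*$ ends. In this case, the last epoch that ends has an index in $[j^*,j')$ and is not bad. Since $s_{j^*}\ge(1-\delta)\mathrm{OPT}(v)$, we get

$$\mathbf E[\mathrm{ALG}_{\mathrm{arb}}]\ge(1-2\delta)(1-\delta)\left(\tfrac12-4\delta\right)\mathrm{OPT}(v)\ge\left(\tfrac12-\varepsilon\right)\mathrm{OPT}(v).\qquad∎$$

**3.1. A Fixed Budget of Median Tests.** In [11], the number of median tests is bounded on every run. Theorem 3.1 yields such a bound for correlated values.

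COROLLARY 3.5. *Let the utilities be XOS, $\varepsilon\in(0,1/2)$, and $R\ge4$. Suppose the joint distribution is known and $\mathrm{OPT}(v)\le R\cdot\mathbf E[\mathrm{OPT}]$ almost surely. Then some algorithm always performs $O(n/\varepsilon^5+\log R)$ median tests and obtains at least $(1/2-\varepsilon)\mathbf E[\mathrm{OPT}]$.*

*Proof.* Scale to $\mathbf E[\mathrm{OPT}]=1$ and let $\eta=\varepsilon/3$. Run $\mathrm{ALG}_{\mathrm{arb}}$ with accuracy $\eta$ for the range $[\eta,R]$. It uses at most $k=O(n/\varepsilon^5+\log\log R)$ threshold tests and has expected utility at least $(1/2-\eta)(1-\eta)\ge1/2-2\eta$.

Given any history, the event $v_i\ge\theta$ has the form $\rho_i\le r$ for a known $r$. We decide it by revealing digits of $\rho_i$. More than $d$ digits are needed only if $\rho_i$ lies in the dyadic interval of length $2^{-d}$ that contains $r$, which has probability $2^{-d}$. Since $\sum_{d\ge1}2^{-d}(4/3)^d=2$, the total number $S$ of median tests satisfies $\mathbf E[(4/3)^S]\le2^k$.

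Abort when $S$ would exceed $3(k+\log_2(R/\eta))$. By Markov's inequality and $(4/3)^3>2$, this happens with probability at most $\eta/R$. It therefore costs at most $\eta$ in expected utility. ∎

## 4. Beyond One Half.

Example 1.1 combines correlation with non-linear utilities. If either feature is absent, the factor improves to $1-\varepsilon$. Both results use the following bound, in which $H$ denotes entropy in bits.

LEMMA 4.1. *Let $z$ be a monotone function of $\hat v_i$ with values in $\{0,1,2,\dots\}$. After arbitrary earlier tests, $z$ can be determined with at most $H(z)+4\le\log_2(1+\mathbf E[z])+6$ further median tests on item $i$ in expectation. The expectation includes the earlier results.*

*Proof.* Fix the history. Each value of $z$ corresponds to an interval of ranks, whose length $q$ is its conditional probability. If the rank lies in this interval and $z$ is undetermined after $d$ tests, then the rank is within $2^{-d}$ of an endpoint. The interval thus contributes at most

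$$\sum_{d\ge0}\min\{q,2^{1-d}\}\le q\,(\log_2(1/q)+4)$$

to the expected number of tests. Summing and averaging gives $H(z\mid\text{history})+4\le H(z)+4$. Finally, the geometric distribution maximizes entropy for a given mean, so $H(z)\le\log_2(\mathrm e(1+\mathbf E[z]))$. ∎

**4.1. Linear Utilities.** Here we round each value to a grid whose width is adapted to the family $\mathcal F$.

THEOREM 4.2. *For linear utilities over any family $\mathcal F$, any known joint distribution, and $\varepsilon\in(0,1]$, some algorithm obtains at least $(1-\varepsilon)\mathbf E[\mathrm{OPT}]$ with at most $n(\log_2(1/\varepsilon)+8)$ median tests in expectation. It tests the items one after another, in any prescribed order.*

We may assume that every item lies in some set of $\mathcal F$, since the other items can be ignored.

LEMMA 4.3. *There is a positive vector $y\in\mathrm{conv}\{\mathbf 1_S:S\in\mathcal F\}$ with $\sum_{i\in S}1/y_i\le2n$ for all $S\in\mathcal F$.*

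*Proof.* Start with an average of $n$ sets that cover $[n]$, so that $\prod_iy_i\ge n^{-n}$. While some $S$ violates the inequality, replace $y$ by $(y+\mathbf 1_S/(2n))/(1+1/(2n))$. This multiplies $\prod_iy_i$ by at least

$$\Big(1+\sum_{i\in S}\frac1{2ny_i}\Big)\Big(1+\frac1{2n}\Big)^{-n}>\frac2{\sqrt{\mathrm e}}>1.$$

The product never exceeds 1, so the process stops after $O(n\log n)$ iterations. ∎

*Proof of Theorem 4.2.* Let $\mu=\sum_iy_i\mathbf E[v_i]$. Then $\mu\le\mathbf E[\mathrm{OPT}]$. If $\mu=0$, all values vanish and there is nothing to prove. Otherwise, put $\eta_i=\varepsilon\mu/(2ny_i)$. Determine $z_i=\lfloor v_i/\eta_i\rfloor$ for each item in turn, and select $S\in\mathcal F$ to maximize $\sum_{i\in S}\eta_iz_i$.

By Lemma 4.3, rounding reduces the value of any feasible set $S$ by at most $\sum_{i\in S}\eta_i\le\varepsilon\mu$. This gives the factor $1-\varepsilon$. Moreover, $\sum_i\mathbf E[z_i]\le2n/\varepsilon$. By Lemma 4.1 and concavity, the expected number of tests is at most $n(\log_2(1+2/\varepsilon)+6)\le n(\log_2(1/\varepsilon)+8)$. ∎

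**4.2. Independent Values.** For independent values, tests can simulate any adaptive probing strategy.

THEOREM 4.4. *Let the utilities be XOS, let the values be independent with known distributions, and let $\varepsilon\in(0,1)$. For every adaptive probing strategy with $k$ probes in expectation, some algorithm obtains a $(1-\varepsilon)$-fraction of its expected utility with at most $k(\log_2(1/\varepsilon)+6)$ median tests in expectation.*

*Proof.* Let $\rho_i$ be the initial rank, and let $I_z=((1-\varepsilon)^{z+1},(1-\varepsilon)^z]$. Define $z_i$ by $\rho_i\in I_{z_i}$. It is geometric with $1+\mathbf E[z_i]=1/\varepsilon$. Draw a surrogate rank $\rho_i'$ uniformly from $I_{z_i-1}$ if $z_i\ge1$, and uniformly from $[0,1]$ otherwise. Let $v_i'$ be the value with rank $\rho_i'$.

By memorylessness, $\rho_i'$ is uniform on $[0,1]$ conditioned on either case. Hence $v'$ has the same distribution as $v$ and is independent of each event $\{z_i\ge1\}$. This event has probability $1-\varepsilon$ and implies $v_i\ge v_i'$.

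Run the probing strategy on $v'$, and determine $z_i$ only when it probes item $i$. This decision is independent of item $i$, so Lemma 4.1 bounds the number of tests. Let $a$ be the chosen action and let $w_i$ be its weights at $v'$. By (1.1),

$$\mathbf E[u_a(v)]\ge\sum_i\mathbf E\big[w_i\mathbf 1[z_i\ge1]\big]=(1-\varepsilon)\,\mathbf E[u_a(v')].\qquad∎$$

## 5. Lower Bounds.

The bounds in this section hold for randomized algorithms that know the distribution. Unless stated otherwise, they hold for both kinds of tests.

We use one standard fact. For fixed internal randomness, the possible sequences of test results form a prefix-free code, so their entropy is at most their expected length. By Fano's inequality, an algorithm with $k$ tests in expectation thus guesses a uniform element of an $M$-element set with probability at most

$$(k+1)/\log_2M.\tag{5.1}$$

THEOREM 5.1. *For all $k$ and $\varepsilon>0$, there is an instance with two items, separable utilities, and $\mathrm{OPT}\equiv2$ in which $k$ tests in expectation obtain at most $(1/2+\varepsilon)\mathbf E[\mathrm{OPT}]$.*

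*Proof.* In Example 1.1, the utility is $1+\mathbf 1[a=z]$. Apply (5.1) with $M$ large. ∎

The next instance shows that $\Omega(n)$ tests are necessary, even to compete with two adaptive probes.

THEOREM 5.2. *For every $n\ge2$, there is an instance of selecting one of $n$ correlated items in which two adaptive probes always obtain $\mathrm{OPT}\equiv1$, while $k\in[1,n]$ tests in expectation obtain only $O(\sqrt{k/n})$.*

*Proof.* Let $r=n-1$ and $M=n2^nr$, and let $z$ be uniform in $[M]$. Item $n$ has value $z/(nM)\le1/n$. Item $1+(z\bmod r)$ has value 1, and all others have value 0. A probe of item $n$ locates the best item.

Let $t=\lceil\sqrt{kn}\rceil\le n$, and fix the internal randomness of a testing algorithm. Its first $t$ tests form a tree with fewer than $2^n$ inner nodes, each of which compares one item with a fixed threshold. Split $[M]$ into $n2^n$ blocks of $r$ consecutive numbers. With probability at least $1-1/n$, the block of $z$ determines the results of all tests on item $n$ in this tree.

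Fix such a block and the tie-breakers. The best item is still uniform in $[r]$. Follow the tree as if $v_1=\dots=v_r=0$. At most $t+1$ items are tested or selected on this path. If the best item is not among them, the true run follows the same path, so it misses the best item or uses more than $t$ tests. The expected value is thus at most $2/n+(t+1)/r+k/t=O(\sqrt{k/n})$. ∎

The terms involving $R$ in Theorem 3.1 and Corollary 3.5 are also necessary. In particular, the expected budget in Theorem 2.1 cannot be replaced by a fixed budget that depends only on $n$ and $\varepsilon$.

THEOREM 5.3. *For every $R=2^J$, there is a separable instance with one item and $1\le\mathrm{OPT}\le R$ in which a constant factor requires a fixed budget of $\Omega(\log\log R)$ threshold tests or of $\Omega(\log R)$ median tests.*

*Proof.* Let $v\in\{1,2,4,\dots,2^J\}$ with $\mathbf{Pr}[v\ge2^j]=2^{-j}$. Action $a\in\{0,\dots,J\}$ posts the price $2^a$ and has utility $2^a\mathbf 1[v\ge2^a]$. Then $\mathbf E[\mathrm{OPT}]=J/2+1$, and every fixed action has expected utility 1.

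It suffices to consider deterministic algorithms. With $k$ threshold tests there are at most $2^k$ possible outputs, so the expected utility is at most $2^k$. With $k\le J$ median tests, all tests are positive when $v\ge2^k$. This event leads to a single output and contributes at most 1. The event $v<2^k$ contributes at most $\mathbf E[v\cdot\mathbf 1[v<2^k]]=k/2$. ∎

Finally, the constant factor does not extend from XOS to subadditive utilities.

THEOREM 5.4. *For subadditive utilities and any known joint distribution, $64n$ median tests in expectation obtain at least $\mathbf E[\mathrm{OPT}]/(4(1+\ln n))$. For all large $n$, there is such an instance in which $2^{n^{1/3}}$ tests in expectation obtain at most $8\,\mathbf E[\mathrm{OPT}]/\log_2n$.*

*Proof.* For the first claim, we use the standard approximation of subadditive functions by XOS functions [2]. Fix $x\in V$ and an optimal action $a$. Let $x_S$ agree with $x$ on $S$ and be minimal elsewhere. Maximize $\sum_iw_i$ subject to $w\ge0$ and $\sum_{i\in S}w_i\le u_a(x_S)$ for all $S$.

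The dual is a fractional set cover problem, and by subadditivity every integral cover costs at least $u_a(x)$. The integrality gap of set cover gives $\sum_iw_i\ge u_a(x)/(1+\ln n)$. By monotonicity, these weights satisfy inequality (1.1). Now apply Observation 2.4 with $\varepsilon=1/4$.

For the second claim, let $q=\lfloor(\log_2n)/4\rfloor$ and $\ell=\lfloor2^{\sqrt n}\rfloor$. Choose strings $\sigma^1,\dots,\sigma^n\in\{0,1\}^\ell$ such that every assignment of bits to at most $q$ positions appears in some $\sigma^i$. Random strings fail with probability at most $(2\ell)^q\exp(-n/2^q)$, which is below 1 for large $n$. Let $z$ be uniform in $\{0,1\}^\ell$, and let $v_i(z)$ be the integer with binary expansion $z\oplus\sigma^i$.

The actions are the strings $a\in\{0,1\}^\ell$. For $z\ne a$, let $S_a(z)=\{i:v_i(z)\ge v_i(a)\}$. No $q$ of these sets cover $[n]$. To see this, take $z^1,\dots,z^q\ne a$, and let $d_j$ be the first position in which $z^j$ differs from $a$. For some $i$, the string $a\oplus\sigma^i$ has a 1 in all positions $d_j$. Then $v_i(z^j)<v_i(a)$ for all $j$.

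Define $u_a(x)$ as the least number of sets $S_a(z)$ needed to cover $\{i:x_i\ge v_i(a)\}$, or as $q+1$ if $q$ sets do not suffice. These utilities are monotone and subadditive. We have $u_a(v(z))=q+1$ for $a=z$ and $u_a(v(z))\le1$ otherwise. By (5.1), an algorithm with $k\le2^{n^{1/3}}$ tests in expectation obtains at most $1+q(k+1)/\ell\le2$. On the other hand, $\mathrm{OPT}=q+1\ge(\log_2n)/4$. ∎

## 6. Conclusion.

For XOS utilities, linearly many tests in expectation recover almost half of the full-information optimum under any known correlation, and half is the limit. With threshold tests, the distribution can be replaced by a rough range for the optimum.

We did not determine the optimal dependence on $\varepsilon$. In particular, we do not know whether $O(n)$ tests can achieve exactly $1/2$. It is also open whether Theorem 3.1 has a deterministic counterpart. Finally, Theorem 5.2 uses a rather artificial correlation. It would be interesting to identify natural correlated distributions for which $O(k)$ tests compete with $k\ll n$ adaptive probes.

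## Appendix A. Finding the Largest Level.

The maximum of hidden integers $x_1,\dots,x_n\in\{0,\dots,2^r-1\}$ can be found with $O(n+r)$ threshold comparisons. The bound is due to Gao et al. [5], and we include a proof for completeness.

We keep intervals $I_0\supset I_1\supset\dots\supset I_d$, each one half of its predecessor, and a list of items $i_1,\dots,i_d$ with $x_{i_j}\in I_j$. The interval $I_0$ always contains the maximum. Initially it is the whole range and $d=0$. We stop as soon as $|I_0|=1$.

To *insert* item $i$, proceed as follows.

1. While $d\ge1$ and $x_i>\max I_d$, discard $i_d$ and decrease $d$. Afterwards $x_i\le\max I_d$.
2. If $x_i<\min I_d$ or $|I_d|=1$, discard $i$. Otherwise, append $i$ together with the half of $I_d$ that contains $x_i$.

A discarded item is either not maximal or tied with a listed item. Hence some maximal item always remains.

First insert all items. A maximal item is then listed, so the maximum lies in $I_1$. Delete $I_0$, take $i_1$ off the list, shift the indices, and insert this item again. Repeat until $|I_0|=1$. There are at most $n+r$ insertions. Each uses $O(1)$ comparisons plus one for every item it discards, for a total of $O(n+r)$.

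## Appendix B. Running Time in Theorem 3.1.

Each value $f_i(x)$ takes one oracle call. Next, we show how to maximize $\langle c,\lambda\rangle$ over $K$. Let

$$\bar c_{i\theta}=\max\Big\{0,\ \max_{\theta'\ge\theta}c_{i\theta'}\Big\}.$$

Let $\mu_{ix}\ge0$ be the decrease of $\bar c_{i\cdot}$ from $x$ to the next value of $V_i$, where $\bar c_{i\cdot}$ is 0 beyond the last value. For $\lambda\in K$, summation by parts gives

$$\langle c,\lambda\rangle\le\langle\bar c,\lambda\rangle\le\max_a\sum_{i,x}\mu_{ix}u_{a,i}(x).$$

This bound is attained. Take the oracle's action $a$ and the vector of jumps of the functions $u_{a,i}$, counting $u_{a,i}(\min V_i)$ as the first jump. Move each jump from $\theta$ to a position $\theta'\ge\theta$ with largest $c_{i\theta'}$, or delete it if that coefficient is negative. The resulting point lies in $K$ with the single action $a$ as its lottery. In particular, the vertices of $K$ have polynomial bit length.

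For such polytopes, linear optimization and separation are polynomially equivalent, and any given point can be written as a convex combination of optimizers in polynomial time [6]. We can therefore decide whether $\Lambda_s$ is empty, optimize linear functions over it, and compute the lottery in line 3.

Condition (3.3) says that the Frank–Wolfe duality gap of $\langle g,\cdot\rangle+B(\cdot,\lambda)$ over $\Lambda_s$ is at most $\delta$. For a convex function with $\beta$-Lipschitz gradient on a convex set of diameter $O(1)$, the Frank–Wolfe method reaches such a point within $O(1+\beta/\delta)$ linear optimizations. This remains true when gradients are computed to sufficiently small inverse-polynomial error [13]. Here $\beta=O(Nn/\delta)$, because $\tilde p_i\ge1/n$. Starting each call from a vertex keeps all bit lengths polynomial. Finally, the expected number of steps is at most $\lceil k_0/\delta\rceil/\gamma$, which is polynomial in $N$ and $1/\varepsilon$.
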